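# Optimal Tails for Perfect Simulation With an Unknown Deadline

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Standard perfect simulation protocols can be run so that their running time $T$ has an exponential tail. This article finds the lightest tail that any method can achieve for two classes of unnormalized densities. Time is measured in evaluations of the density, and one algorithm must meet the bound at all times $t$ and for all densities in the class. For densities with values in $[1,M]$, the best geometric rate is $(M-1)/(M+1)$. For densities on $[-2,2]$ that are at least 1 and have Taylor coefficients bounded by $Me^{-\phi(k)}$, with $\phi$ convex, superlinear, and doubling, the best tail is $\exp(-(1+o(1))t\phi(t))$. Both optima are attained by interruptible algorithms, and neither is attained by adaptive rejection. Knowing the deadline $t$ in advance can be strictly better. When $\phi(k)=k^2$, the optimal exponent is asymptotically $t^3$ for an unknown deadline and $4t^3/3$ for a known one, while adaptive rejection gives at most $t^3/3$.

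**Keywords:** Monte Carlo; perfect simulation; interruptible algorithms; lower bounds; adaptive rejection

## 1. SAMPLING FROM UNNORMALIZED DENSITIES

A perfect simulation algorithm runs for a random time $T$, and its user rarely knows beforehand how long they will be willing to wait. How small can $\mathbf P(T>t)$ be made for every $t$ at once?

Huber [7] showed that interruptible algorithms and Coupling From the Past (CFTP) [12] can be arranged so that
$$\mathbf P(T>k\mathbf E[T])\le 2\exp(-k(\ln 2)/4)$$
for all $k$ when the mean is known. He obtained a stretched exponential bound when it is unknown. Like the restart strategies of [2, 9, 13], these methods reschedule an existing algorithm. To see how far such bounds can be improved, it is necessary to consider every algorithm for the given target.

The target here is
$$\pi(\mathrm dx)=f(x)\mu(\mathrm dx)/Z,\qquad Z=\mu(f):=\int f\,\mathrm d\mu .$$
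The state space is $\Omega=[-2,2]$, and $\mu$ is a known symmetric probability measure whose Lebesgue density is bounded away from 0. An algorithm learns about $f$ only by evaluating it, at points that it may choose randomly and adaptively. The running time $T$ is the number of evaluations, and other computation is free. For a class $\mathcal F$ of densities, set
$$q(t):=\sup_{f\in\mathcal F}\mathbf P(T>t).$$

The usual way to speed up sampling in this setting is adaptive rejection [5], in which an envelope for $f$ is tightened as evaluations accumulate. Achddou et al. [1] bound from below the expected number of rejections of such methods for Hölder densities. Holzmüller and Bach [6] show that, for smooth densities, the error of a sampler with a fixed budget can fall superexponentially in the budget. Vence-Nogueira [14] finds the order of the optimal fixed budget for Lipschitz tilts of a Gaussian. Theorem 1.3 will show that the present question can have a different answer from the one posed for a fixed $t$.

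Fix $M>1$, and let $\mathcal B$ be the class of Borel functions with $1\le f\le M$.

**Theorem 1.1.** *Let $\delta=(M-1)/(M+1)$. There is an interruptible perfect sampling algorithm for $\mathcal B$ with $q(t)=O(\delta^t)$. Every perfect sampling algorithm for $\mathcal B$, interruptible or not, has*
$$\limsup_{t\to\infty}q(t)^{1/t}\ge\delta .$$

So without smoothness, the exponential form of the tail in [7] cannot be improved. The rate, however, is better than the rate $1-1/M$ of acceptance/rejection. For large $M$ the exponent is nearly doubled.

Next let $\phi$ be a nondecreasing convex function on the nonnegative integers with
$$\phi(0)=0,\qquad \phi(k)/k\to\infty,\qquad \phi(2k)=O(\phi(k)).\tag{1.1}$$
Let $\mathcal E$ be the class of real entire functions $f(x)=\sum_k b_kx^k$ with $|b_k|\le Me^{-\phi(k)}$ and $f\ge1$ on $\Omega$. Write $\mathrm{err}(t)$ for any quantity of size $o(t^2)+O(\phi(t)\ln t)$ that depends only on $t,\phi,M,\mu$. Such a quantity is $o(t\phi(t))$.

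**Theorem 1.2.** *There is an interruptible perfect sampling algorithm for $\mathcal E$ such that, as $t\to\infty$,*
$$q(t)\le\exp(-t\phi(t)+\mathrm{err}(t)).\tag{1.2}$$
*For every perfect sampling algorithm for $\mathcal E$ and every large integer $u$, there is a $t\in[u,2u]$ with*
$$q(t)\ge\exp(-u\phi(t)-\mathrm{err}(t))\ge\exp(-t\phi(t)-\mathrm{err}(t)).\tag{1.3}$$

These lower bounds are not asserted at each individual time. The next result explains why.

**Theorem 1.3.** *Suppose the perfect sampling algorithm may depend on the deadline $t$.*

1. *For $\mathcal B$ with $M\le3/2$ and $t\ge3$, it is possible to have $q(t)\le12\gamma^{t-1}$, where $\gamma=(\sqrt M-1)/(\sqrt M+1)<\delta$.*
2. *For $\mathcal E$, the infimum of $q(t)$ is $\exp(-\sum_{s\le t}\phi(2s)+\mathrm{err}(t))$.*

The table lists the resulting values of $-\ln q(t)$, up to $\mathrm{err}(t)$. Its first row is the class with $|f^{(k)}(0)|\le M$ for all $k$.

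| $\phi(k)$ | Adaptive rejection, at most | Unknown deadline | Known deadline |
|---|---|---|---|
| $\ln k!$ | $\frac12t^2\ln t-\frac34t^2$ | $t^2\ln t-t^2$ | $t^2\ln t-(\frac32-\ln2)t^2$ |
| $k^\beta$, $\beta>1$ | $t^{\beta+1}/(\beta+1)$ | $t^{\beta+1}$ | $2^\beta t^{\beta+1}/(\beta+1)$ |

Theorem 1.1 follows from Lemmas 3.1 and 3.2, and Theorem 1.2 from Lemmas 4.2 and 5.3. Theorem 1.3 follows from Lemmas 5.3, 6.2, and 6.3. The bound for adaptive rejection is Lemma 5.4.

Section 2 builds an interruptible algorithm from guesses for $f$ that need not be envelopes. Section 3 treats bounded densities. Section 4 takes the guesses to be interpolating polynomials, and Section 5 shows that the resulting tail is optimal. Section 6 deals with known deadlines, and Section 7 discusses the price of tuning to one.

## 2. INTERRUPTIBLE SAMPLING WITHOUT AN ENVELOPE

An algorithm is a Borel rule that, given a random seed and the values seen so far, either selects the next evaluation point or halts with an output $X\in\Omega$.

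**Definition.** An algorithm is *perfect* for $\mathcal F$ if, for each $f\in\mathcal F$, it halts with probability 1 and $X\sim\pi$. It is *interruptible* if, in addition, $X$ and $T$ are independent.

A *guessing rule* assigns to each finite set $S\subset\Omega$ a function $p_S$, computed in a Borel fashion from the values of $f$ on $S$. For a function $v(S,x)$ of a set and a point, write
$$\langle v\rangle(S):=\frac1{|S|}\sum_{x\in S}v(S\setminus\{x\},x).$$
Define $F$ and $a$ recursively by
$$F(\emptyset)=1,\qquad a(S)=\frac{F(S)}{\mu(p_S)},\qquad F=\langle a(p-f)\rangle,\tag{2.1}$$
where $a(p-f)$ stands for $(S,x)\mapsto a(S)(p_S(x)-f(x))$.

If every $p_S$ lies above $f$, then $F$ is the density of the rejected points in adaptive rejection, listed in random order. In general $F$ takes both signs, and the averaging in (2.1) can produce cancellation. The next lemma shows that small negative values do no harm. Averaging over the order of the observations is an idea taken from the Bernoulli factory of Nacu and Peres [11].

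**Lemma 2.1.** *Let $K\ge1$ and $N\ge0$. Suppose that for all $f\in\mathcal F$,*

1. *$1\le f\le K$ and $1/2\le p_S\le K$;*
2. *$F(S)\ge0$ when $|S|\le N$;*
3. *$|F(S)|\le\epsilon_n$ when $|S|=n>N$, where $\sum_{n>N}\epsilon_n\le1/(4K^2)$.*

*Then there is an interruptible perfect sampling algorithm with*
$$q(n)\le8K^2\sum_{j\ge n}\epsilon_j\qquad(n>N).$$

*Proof.* Put $\epsilon_n=0$ for $n\le N$, and let $\lambda_n=4K^2\sum_{j\ge n}\epsilon_j\le1$. Define
$$A(\emptyset)=a(\emptyset),\quad A=a+\langle A\rangle,\qquad B(\emptyset)=0,\quad B=\langle Af\rangle.$$
For $|S|\ge2$, both $\langle\langle A\rangle f\rangle(S)$ and $\langle B\rangle(S)$ are the average of $A(S\setminus\{x,y\})f(x)$ over ordered pairs of distinct points of $S$. Hence
$$B=\langle B\rangle+\langle af\rangle,\tag{2.2}$$
and this also holds for $|S|=1$. For $|S|=n$, let
$$\begin{aligned}
h_S(x)&=a(S)p_S(x)+\lambda_nB(S),\\
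H(S)&=\mu(h_S)=F(S)+\lambda_nB(S),\\
C(S)&=(\lambda_n-\lambda_{n+1})A(S)+(1-\lambda_n)a(S).
\end{aligned}$$

These quantities are nonnegative. Indeed, $a(\emptyset)\ge1/K$ and $a(S)\ge-2\epsilon_n$, so
$$A\ge1/K-2\sum_j\epsilon_j\ge1/(2K).$$
Thus $B\ge1/(2K)$ on nonempty sets, and there
$$h_S\ge-2K\epsilon_n+\frac{4K^2\epsilon_n}{2K}=0,\qquad C(S)\ge\frac{4K^2\epsilon_n}{2K}-2\epsilon_n\ge0.$$
Nonnegativity for $S=\emptyset$ is immediate.

On sets of size $n+1$, (2.1) and (2.2) give
$$\langle h\rangle=F+\langle af\rangle+\lambda_n(B-\langle af\rangle)=H+\langle Cf\rangle.\tag{2.3}$$
So the probabilities in line 4) below sum to $1-H(S)/\langle h\rangle(S)\le1$.

> **SIGNED_REJECTION**
> *Output:* $X$
> 1) **Let** $S\leftarrow\emptyset$
> 2) **Repeat**
> 3) &emsp;**Choose** $x$ with $\mu$-density $h_S/H(S)$, evaluate $f(x)$, and add $x$ to $S$
> 4) &emsp;**Let** $X$ equal $y\in S$ with probability $\dfrac{C(S\setminus\{y\})f(y)}{|S|\,\langle h\rangle(S)}$, and $\perp$ otherwise
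> 5) **Until** $X\ne\perp$

Suppose that on $\{T>n\}$ the first $n$ points, listed in random order, have density $H$ with respect to $\mu^n$. This holds for $n=0$. After line 3) the enlarged set has density $\langle h\rangle$, and by (2.3) the part that survives line 4) has density $H$. So the statement holds for every $n$, and
$$\mathbf P(T=n+1,\ X\in\mathrm dy)=f(y)\mu(\mathrm dy)\int C\,\mathrm d\mu^n .$$
Therefore $X\sim\pi$ conditionally on each value of $T$.

Finally, $F+B=\langle ap\rangle+\langle B\rangle$, so $\int(F+B)\,\mathrm d\mu^n=1$ by induction. For $n>N$,
$$\mathbf P(T>n)=\int H\,\mathrm d\mu^n=\lambda_n+(1-\lambda_n)\int F\,\mathrm d\mu^n\le\lambda_n+\epsilon_n\le2\lambda_n .$$
This tends to 0, so the algorithm halts with probability 1. ∎

## 3. BOUNDED DENSITIES

For $\mathcal B$, it is enough to begin with ordinary rejection and then lower the guess from the top of the range to its middle.

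**Lemma 3.1.** *There is an interruptible perfect sampling algorithm for $\mathcal B$ with $q(t)=O(\delta^t)$.*

*Proof.* Let $p_S\equiv M$ for $|S|<N$, and $p_S\equiv(M+1)/2$ otherwise. The factor $(p_S-f)/\mu(p_S)$ lies in $[0,1-1/M]$ in the first case and in $[-\delta,\delta]$ in the second. So $F\ge0$ on sets of size at most $N$, and
$$|F(S)|\le(1-1/M)^N\delta^{|S|-N}$$
on larger sets. For $N$ large enough, Lemma 2.1 applies with $K=M$. ∎

Nacu and Peres [11] proved that a Bernoulli factory with exponential tails must compute an analytic function. The lower bound adapts their argument, keeping track of the region of analyticity.

**Lemma 3.2.** *If a perfect sampling algorithm for $\mathcal B$ has $q(t)=O(r^t)$ with $0<r<1$, then $r\ge\delta$.*

*Proof.* Take a set $I$ with $\mu(I)=\alpha\in(0,1)$, and cut its complement into $L$ cells of equal measure. Let $f=1$ on $I$. On each cell, independently, let $f=M$ with probability $p$ and $f=1$ otherwise. Put $u_n(p)=\mathbf P(T=n,\ X\in I)$.

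This experiment can be run by flipping one $p$-coin at each evaluation, and using the flip only when a new cell is visited. Hence
$$u_n(p)=\sum_{j=0}^nc_{nj}\,p^j(1-p)^{n-j},\qquad c_{nj}\ge0.$$
For complex $z$, write $s=|z|+|1-z|$. Then for $n\ge1$,
$$|u_n(z)|\le s^nu_n(|z|/s)\le s^nq(n-1).$$
So $U_L=\sum_nu_n$ is holomorphic on the ellipse $E=\{z:|z|+|1-z|<1/r\}$. It is locally bounded there, uniformly in $L$.

For $p\in[0,1]$, exactness and the law of large numbers give
$$U_L(p)=\mathbf E[\alpha/Z]\longrightarrow\frac{\alpha}{1+(1-\alpha)(M-1)p}.$$
By Montel's theorem this limit extends holomorphically to $E$. Its pole must therefore lie outside $E$, which means
$$1+\frac2{(1-\alpha)(M-1)}\ge\frac1r .$$
Letting $\alpha\to0$ gives $r\ge\delta$. ∎

**Remark.** These two proofs work for any nonatomic probability measure on a standard Borel space. In particular, Theorem 1.1 holds in every dimension.

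## 4. INTERPOLATION METHOD FOR ENTIRE DENSITIES

From now on let $K=1+M\sum_k2^ke^{-\phi(k)}$, so that $f\le K-1$ on $\Omega$ for $f\in\mathcal E$. Standard facts about interpolation and Gauss quadrature can be found in [4].

The increments of $\phi$ tend to infinity. So for any fixed $R>2$ and all large $j$,
$$\sup_\Omega\frac{|f^{(j)}|}{j!}\le M\sum_{i\ge0}\binom{j+i}i2^ie^{-\phi(j+i)}\le Me^{-\phi(j)}(1-2/R)^{-j-1}.$$
Since $R$ is arbitrary, there is a nonincreasing sequence $d_j$ such that for all $f\in\mathcal E$,
$$\sup_\Omega|f^{(j)}|/j!\le d_j,\qquad d_j=\exp(-\phi(j)+o(j)).\tag{4.1}$$

Let $\eta=1/(200K^2)$, and fix $k$ so that $8^jd_j\le\eta$ for all $j\ge k$. The algorithm starts by evaluating $f$ at $k$ fixed points. Let $P$ be the resulting interpolant of degree less than $k$, and let $g=f-P$. Then
$$\sup_\Omega|g^{(j)}|/j!\le\eta4^{-j}\qquad(j\ge0).\tag{4.2}$$
For $j\ge k$ this follows from $g^{(j)}=f^{(j)}$. For $j<k$, Rolle's theorem gives $k-j$ zeros of $g^{(j)}$, so the left side is at most $\binom kj4^{k-j}d_k\le8^kd_k4^{-j}$.

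Let $L_Sg$ be the interpolant of $g$ on $S$ of degree less than $|S|$, with $L_\emptyset g=0$. The guessing rule is
$$p_S=P+L_Sg.$$
By (4.2) and the interpolation remainder formula, $|f-p_S|\le\eta$ on $\Omega$. In particular, $1/2\le p_S\le K$.

Unwinding (2.1) expresses $F(S)$ as an average over all orderings of $S$. Each ordering contributes a product of errors, in which every point is predicted from the points before it. These products cancel so strongly that in what remains, every point is predicted from all the others. The following identity was suggested by the interpolation formula of Chung and Yao [3], but its proof is direct.

**Lemma 4.1.** *Let $S=\{x_1,\ldots,x_n\}$, $S_j=S\setminus\{x_j\}$, and $z_j=\mu(p_{S_j})$. Then*
$$F(S)=\frac1{n!}\prod_{j=1}^n\frac{p_{S_j}(x_j)-f(x_j)}{z_j}.$$

*Proof.* Let $v$ and $v_j$ be the divided differences of $g$ on $S$ and $S_j$. Put $\omega_j=\prod_{i\ne j}(x_j-x_i)$ and $\Pi=\prod_j\omega_j$. Since $f(x_j)-p_{S_j}(x_j)=v\omega_j$, the claim is that
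$$F(S)=\frac{(-v)^n\,\Pi}{n!\prod_jz_j}.\tag{4.3}$$
This follows at once from (2.1) if $n=1$ or $v=0$. Otherwise use induction on $n$.

Write $S_{ij}=S\setminus\{x_i,x_j\}$ and $z_{ij}=\mu(p_{S_{ij}})$. The analogue of $\Pi$ for $S_j$ is $(-1)^{n-1}\Pi/\omega_j^2$. So (2.1) and the induction hypothesis give
$$F(S)=\frac{-v\,\Pi}{n!}\sum_j\frac{v_j^{n-1}}{\omega_jz_j\prod_{i\ne j}z_{ij}}.\tag{4.4}$$

The terms of degree $n-2$ in $v_jL_{S_i}g-v_iL_{S_j}g$ cancel, and this polynomial agrees with $(v_j-v_i)g$ on $S_{ij}$. It therefore equals $(v_j-v_i)L_{S_{ij}}g$. Add $(v_j-v_i)P$ to both sides, integrate, and use $v_j-v_i=(x_i-x_j)v$. With $e_j=v_j/z_j$, the result is
$$(x_i-x_j)\,v\,z_{ij}=z_iz_j(e_j-e_i).$$
In particular, the $e_j$ are distinct. Multiplying over $i\ne j$ gives
$$(-v)^{n-1}\omega_j\prod_{i\ne j}z_{ij}=z_j^{n-2}\Big(\prod_iz_i\Big)\prod_{i\ne j}(e_j-e_i).$$
So the sum in (4.4) equals
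$$\frac{(-v)^{n-1}}{\prod_iz_i}\sum_j\frac{e_j^{n-1}}{\prod_{i\ne j}(e_j-e_i)}.$$
The last sum is the divided difference of $x^{n-1}$ on $n$ points, which is 1. This proves (4.3). ∎

**Lemma 4.2.** *With this guessing rule, **SIGNED_REJECTION** is interruptible, is perfect for $\mathcal E$, and satisfies (1.2).*

*Proof.* The quantity $|\Pi|$ is the square of a Vandermonde determinant. Rewrite that determinant using the monic Chebyshev polynomials for $[-2,2]$, which are bounded by 2. Hadamard's inequality then gives $|\Pi|\le(4n)^n$. Since $z_j\ge1/2$ and $n!\ge(n/e)^n$, (4.3) yields
$$|F(S)|\le(8e|v|)^n.$$
By (4.2), $|v|\le\eta$ always. By (4.1), $|v|\le d_{n-1}\le\eta$ when $n>k$.

Take $\epsilon_n=(8e\eta)^n$ for $1\le n\le k$, and $\epsilon_n=(8ed_{n-1})^n$ for $n>k$. These sum to less than $1/(4K^2)$, so Lemma 2.1 applies with $N=0$. The initial evaluations add the constant $k$ to $T$, which preserves interruptibility. For $n>k$,
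$$q(k+n)\le16K^2(8ed_{n-1})^n=\exp(-n\phi(n-1)+o(n^2)).$$
By convexity and (1.1),
$$\phi(t)-\phi(t-1)\le\phi(2t)/t=O(\phi(t)/t).$$
So for $n=t-k$, it follows that $n\phi(n-1)=t\phi(t)-O(\phi(t))$. ∎

## 5. LOWER BOUNDS FOR ENTIRE DENSITIES

A Hankel determinant of moments of order $m$ vanishes on measures with fewer than $m$ atoms. This classical fact is used here to build a differential operator that ignores runs shorter than $m$, but detects the target distribution. Its effect on longer runs is then bounded separately for each length.

Let $c=(M+1)/2$ and $w_k=\kappa e^{-\phi(k)}$, where $\kappa>0$ is chosen so that $\sum_k2^kw_k\le(M-1)/4$. Then
$$c+\sum_kb_kx^k\in\mathcal E\quad\text{whenever } |b_k|\le2w_k\text{ for all }k.\tag{5.1}$$

Fix $m\ge2$. For $b=(b_0,\ldots,b_{2m-2})$, put $f_b=c+\sum_kb_kx^k$. Let $\psi$ be the density of 1 plus the average of $m+2$ independent uniforms on $[0,1]$. It is a convolution of $m+2$ box densities, so it is $C^m$ and $\|\psi^{(j)}\|_1\le(2m+4)^j$ for $j\le m$.

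Set $\rho(b)=\prod_kw_k^{-1}\psi(b_k/w_k)$. On the support of $\rho$, each $b_k$ lies in $[w_k,2w_k]$, so $f_b\in\mathcal E$. Writing $\partial_k=\partial/\partial b_k$,
$$\|\partial_{l_1}\cdots\partial_{l_m}\rho\|_1\le\frac{(2m+4)^m}{w_{l_1}\cdots w_{l_m}}.\tag{5.2}$$
Define
$$D=\det[\partial_{i+j}]_{0\le i,j<m}.$$
Let $J(b)=\mu(xf_b)/\mu(f_b)$ be the mean of the target distribution.

**Lemma 5.1.** $\int J\,D\rho\,\mathrm db\ge e^{-O(m)}$.

*Proof.* For small $s$, let $\mu_s(\mathrm dx)=(1+sx)\mu(\mathrm dx)$ and $G(s)=\det[\mu_s(x^{i+j})]_{0\le i,j<m}$. By the chain rule,
$$D\ln\mu_s(f_b)=(-1)^{m-1}(m-1)!\,G(s)/\mu_s(f_b)^m .$$
Since $\mu$ is symmetric, $G$ is even. Differentiating at $s=0$ gives
$$DJ=(-1)^mm!\,G(0)\,\mu(xf_b)/\mu(f_b)^{m+1}.$$

All moments of $\mu$ are nonnegative. So on the support of $\rho$, $\mu(xf_b)\ge w_1\mu(x^2)$, while $\mu(f_b)\le K$.

For the uniform distribution on $\Omega$, the monic orthogonal polynomial of degree $j$ has squared norm $16^j/[(2j+1)\binom{2j}j^2]\ge1$. The measure $\mu$ dominates $c_0$ times that distribution for some $c_0>0$, and hence $G(0)\ge c_0^m$. Integrating by parts $m$ times finishes the proof. ∎

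For a set $S$ of $n$ points, let $\omega_S(x)=\prod_{y\in S}(x-y)$. Let $r_k(x)=\sum_{l<n}r_{kl}x^l$ be the remainder of $x^k$ on division by $\omega_S$. Define $D_S$ by replacing each $\partial_k$ in $D$ with $\sum_lr_{kl}\partial_l$.

If $n<m$, the coefficients of $\omega_S$ give a linear dependence among the rows of this determinant, because $x^j\omega_S$ has remainder 0. If $n=2m-1$, no replacement changes anything. Thus
$$D_S=0\ \text{ for }|S|<m,\qquad D_S=D\ \text{ for }|S|=2m-1.\tag{5.3}$$

Evaluations on $S$ cannot tell $x^k$ from $r_k$. The next lemma turns this into an identity that remains valid when $S$ is chosen adaptively.

**Lemma 5.2.** *Let $n\le2m-2$. Suppose a deterministic adaptive rule evaluates $f_b$ on a set $S(b)$ of $n$ distinct points, and $V(b)$ is a bounded Borel function of the results. Then*
$$\int V\,D\rho\,\mathrm db=\int V(b)\,(D_{S(b)}\rho)(b)\,\mathrm db.$$

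*Proof.* Let $x_1,\ldots,x_n$ be the evaluation points, and let $g_0=f_b-c$. Divide successively, writing
$$g_{i-1}=y_i+(x-x_i)g_i\qquad(1\le i\le n).$$
The numbers $y_1,\ldots,y_i$ determine the first $i$ results. Hence $x_i$ is a Borel function of $y_1,\ldots,y_{i-1}$.

For fixed $x_i$, the map $g_{i-1}\mapsto(y_i,g_i)$ is linear with determinant 1 on coefficient vectors. By Fubini's theorem, $b\mapsto(y_1,\ldots,y_n,g_n)$ is a bijection that preserves Lebesgue measure.

Fix $y_1,\ldots,y_n$. Then $V$ and $S$ are fixed. As $g_n$ varies, $b$ runs over an affine space parallel to the multiples of $\omega_S$. Since each $x^k-r_k$ is such a multiple, $(D-D_S)\rho$ is a sum of derivatives along this space of compactly supported $C^1$ functions. Its integral over the space is therefore 0. ∎

**Lemma 5.3.** *Every perfect sampling algorithm for $\mathcal E$ satisfies (1.3) for some $t\in[u,2u]$, for every large $u$. It also satisfies, for every large $t$,*
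$$q(t)\ge\exp\Big(-\sum_{s\le t}\phi(2s)-O(t\ln t)\Big).\tag{5.4}$$

*Proof.* Let $\mathbf E_b$ denote expectation when the algorithm is run on $f_b$. On the support of $\rho$, exactness gives
$$J(b)=\sum_{n=0}^{2m-2}\mathbf E_b[X\mathbf 1(T=n)]+\mathbf E_b[X\mathbf 1(T\ge2m-1)].\tag{5.5}$$
Integrate this against $D\rho$. For $n\le2m-2$, fix the seed and apply Lemma 5.2 to $V=X\mathbf 1(T=n)$. If the algorithm repeats a point or halts early, make dummy evaluations at new points so that $|S|=n$.

By (5.3), the terms with $n<m$ vanish. In the others, use $|X|\le2$ and average over the seed. The last term of (5.5) is bounded directly, using the second part of (5.3). With Lemma 5.1, this gives
$$e^{-O(m)}\le2\sum_{n=m}^{2m-1}q(n-1)W_n,\qquad W_n:=\int\sup_{|S|=n}|D_S\rho|\,\mathrm db.\tag{5.6}$$

To bound $W_n$, fix $R>2$. Hermite's formula is
$$r_k(x)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=R}\frac{\zeta^k}{\omega_S(\zeta)}\,\frac{\omega_S(\zeta)-\omega_S(x)}{\zeta-x}\,\mathrm d\zeta .$$
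For $|x|=R$, the difference quotient has modulus at most $n(R+2)^{n-1}$, and $|\omega_S(\zeta)|\ge(R-2)^n$. Cauchy's estimate then gives, uniformly in $S$,
$$|r_{kl}|\le\Lambda R^{k-l},\qquad\Lambda:=2m\Big(\frac{R+2}{R-2}\Big)^{2m}.$$

In each of the $m!$ terms of $D$, the subscripts add up to $m(m-1)$. So (5.2) yields
$$W_n\le m!\,\Lambda^mR^{m(m-1)}\Big(\frac{2m+4}\kappa\sum_{l<n}R^{-l}e^{\phi(l)}\Big)^m.$$
The function $\phi(l)-l\ln R$ is convex, vanishes at 0, and tends to infinity. So for large $m$, the largest term of the inner sum is the one with $l=n-1$. Since $n\ge m$,
$$\ln W_n\le m\phi(n-1)+2m^2\ln\frac{R+2}{R-2}+O(m\ln m).$$
As $R$ is arbitrary, $\ln W_n\le m\phi(n-1)+o(m^2)$ uniformly for $m\le n\le2m-1$.

One of the $m$ terms in (5.6) must be at least $e^{-O(m)}$. So for some $t\in[m-1,2m-2]$,
$$q(t)\ge\exp(-m\phi(t)-o(m^2)).$$
Taking $m=u+1$ gives (1.3).

For (5.4), treat all the terms of (5.5) with $T\ge m$ together. This gives $e^{-O(m)}\le2q(m-1)\|D\rho\|_1$. By convexity, $\phi(i+j)\le[\phi(2i)+\phi(2j)]/2$. Hence (5.2) gives
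$$\|D\rho\|_1\le m!\Big(\frac{2m+4}\kappa\Big)^m\exp\Big(\sum_{i<m}\phi(2i)\Big).$$
Now take $m=t+1$. ∎

### 5.1. Adaptive Rejection

**Definition.** An *adaptive rejection* algorithm repeats the following step. It chooses an envelope $p$ lying above every member of the class that agrees with the values seen so far. It then draws $x$ with $\mu$-density $p/\mu(p)$, evaluates $f(x)$, and accepts $x$ with probability $f(x)/p(x)$.

For $\mathcal B$ the envelope is at least $M$ almost everywhere, so $q(t)\ge(1-1/M)^t$. For $\mathcal E$, convexity gives $\sum_{j<t}\phi(j)\le t\phi(t)/2$. So the next lemma shows that adaptive rejection loses asymptotically at least half of the exponent in (1.2).

**Lemma 5.4.** *Every adaptive rejection algorithm for $\mathcal E$ has*
$$q(t)\ge\exp\Big(-\sum_{j<t}\phi(j)-o(t^2)\Big).$$

*Proof.* Take $f\equiv c$, and let $\omega$ be the monic polynomial of degree $j$ that vanishes at the first $j$ proposals. Fix $R>2$. The coefficient of $x^l$ in $\omega$ has modulus at most $(R+2)^jR^{-l}$. So by (5.1), both $c+\tau_j\omega$ and $c-\tau_j\omega$ lie in $\mathcal E$, where
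$$\tau_j=(R+2)^{-j}\min_{l\le j}R^lw_l .$$
For large $j$, $\tau_j=w_j(1+2/R)^{-j}$.

The next envelope is therefore at least $c+\tau_j|\omega|$. The Korkin–Zolotarev inequality states that $\int_{-2}^2|\omega|\,\mathrm dx\ge4$ for every monic polynomial, so $\mu(|\omega|)\ge c_0$. Hence the next proposal is rejected with probability at least $c_0\tau_j/(c+c_0\tau_j)$. Multiply over $j<t$, and recall that $R$ is arbitrary. ∎

## 6. PERFECT SAMPLING WITH A KNOWN DEADLINE

When $t$ is known, the plan is to build a bounded unbiased estimate of $1/Z$ that only rarely needs more than $t-2$ evaluations. Randomly truncated series are a standard source of unbiased estimates of $1/Z$ (see [10]). A bounded estimate can be turned into an exact sample as follows.

**Lemma 6.1.** *Let $p$ be a known bounded positive function, and let $h=\mu(p)(f-p)/p$. Suppose a random variable $\theta$ can be generated with $\mathbf E[\theta]=1/Z$ and $2|\theta|\sup|h|\le1$. Then two more evaluations give an exact draw from $\pi$.*

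*Proof.* Draw $X_1$ and $X_2$ from $\nu=p\mu/\mu(p)$, independently of each other and of $\theta$. Output $X_1$ with probability $[1+\theta(h(X_1)-h(X_2))]/2$, and $X_2$ otherwise. Since $\nu(h)=Z-\mu(p)$, the output has $\nu$-density
$$1+\frac{h-\nu(h)}Z=\frac{\mu(p)f}{pZ}.$$
This is the density of $\pi$ with respect to $\nu$. ∎

**Lemma 6.2.** *For $M\le3/2$ and $t\ge3$, some perfect sampling algorithm for $\mathcal B$ has $q(t)\le12\gamma^{t-1}$.*

*Proof.* Write $f=c(1+\delta v)$, where $c=(M+1)/2$ and $|v|\le1$, and let $y=\mu(v)$. Here $\delta=2\gamma/(1+\gamma^2)\le1/5$ and $\gamma\le0.102$. In terms of the Chebyshev polynomials $\mathcal T_j$ on $[-1,1]$,
$$\frac cZ=\frac1{1+\delta y}=\frac{1+\gamma^2}{1-\gamma^2}\Big(1+2\sum_{j\ge1}(-\gamma)^j\mathcal T_j(y)\Big).$$

The absolute values of the coefficients of $\mathcal T_j$ sum to at most $(1+\sqrt2)^j$. So the terms with $j\le t-2$ form a polynomial in $y$ whose coefficients have absolute sum less than 2. Draw $Y_1,\ldots,Y_{t-2}$ independently from $\mu$, and replace each $y^j$ by $v(Y_1)\cdots v(Y_j)$. This gives an unbiased estimate of the polynomial that is bounded by 2.

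The remainder $e(y)$ of the series is continuous, and $|e(y)|\le3\gamma^{t-1}$. Keane and O'Brien [8] showed that for any continuous $G:[0,1]\to[1/4,3/4]$, a $G(p)$-coin can be simulated from an almost surely finite number of $p$-coins. One evaluation gives a coin of bias $(1+y)/2$. So a random sign with mean $e(y)/(6\gamma^{t-1})$ can be generated.

With probability $12\gamma^{t-1}$, generate this sign and add half of it to the estimate. The result has mean $c/Z$ and is bounded by $5/2$. Divide it by $c$ and apply Lemma 6.1 with $p\equiv c$, noting that $2|\theta|\sup|h|\le5\delta\le1$. Unless the sign is generated, only $t$ evaluations are used. ∎

For $\mathcal E$, the estimate comes from the classical Abel–Gontcharoff expansion (see [4]), centered at the values of Gauss rules of decreasing size.

**Lemma 6.3.** *For every large $t$, some perfect sampling algorithm for $\mathcal E$ has*
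$$q(t)\le\exp\Big(-\sum_{s\le t}\phi(2s)+\mathrm{err}(t)\Big).$$

*Proof.* Let $P_j$ interpolate $f$ at the $j$ zeros of the monic Chebyshev polynomial for $\Omega$. By (4.1), $|f-P_j|\le2d_j$. Choose $k=O(\ln t)$ with $d_k\le1/(8t)$, and compute $P_k$.

Let $m=t-2k-2$, and let $s_i=k+m-i$ for $0\le i\le m$. Let $Q_i$ be the Gauss rule for $\mu$ with $s_i$ nodes. This is a probability measure on $\Omega$ that agrees with $\mu$ on polynomials of degree less than $2s_i$. With $U_0,\ldots,U_m$ independent and uniform on $[0,1]$, set
$$\xi_0=\mu,\qquad\xi_{i+1}=(1-U_i)Q_i+U_i\xi_i,\qquad\Delta_i=\xi_i(f)-Q_i(f).$$

Let $\Phi(z)=1/z$. The fundamental theorem of calculus gives
$$\Phi^{(i)}(\xi_i(f))=\Phi^{(i)}(Q_i(f))+\Delta_i\,\mathbf E[\Phi^{(i+1)}(\xi_{i+1}(f))\mid\xi_i].$$
Iterating,
$$\frac1Z=\sum_{r=0}^m\mathbf E\Big[\Phi^{(r)}(Q_r(f))\prod_{i<r}\Delta_i\Big]+\mathbf E\Big[\Phi^{(m+1)}(\xi_{m+1}(f))\prod_{i\le m}\Delta_i\Big].\tag{6.1}$$
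Each term will be estimated by drawing the $U_i$ and then estimating its factors independently.

For $j\le2s_i$, the measures $\xi_i$ and $Q_i$ agree on $P_j$. So once $P_j$ is known, one evaluation gives an unbiased estimate of $\Delta_i$ that is bounded by $4d_j$. According to a fair coin, use either $2(f-P_j)(Y)$ with $Y\sim\xi_i$, or $-2(f-P_j)(Y)$ with $Y\sim Q_i$.

For term $r$ of the sum in (6.1), take $j=k$. The estimate needs $s_r+r=k+m$ evaluations. Since $Q_r(f)\ge1$, it is bounded by $r!(2t)^{-r}\le2^{-r}$.

For the last term, take $j=2s_i$ in factor $i$. It remains to estimate $\xi_{m+1}(f)^{-m-2}$. Let $N$ satisfy $\mathbf P(N=l)=K^{-1}(1-K^{-1})^l$ for $l\ge0$, and let $Y_1,Y_2,\ldots$ be independent draws from $\xi_{m+1}$. Then
$$\prod_{l=1}^{N}\frac{K-f(Y_l)}{K-1}$$
lies in $[0,1]$ and has mean $1/\xi_{m+1}(f)$. Multiplying $m+2$ independent copies gives the required estimate. So the last term of (6.1) has an unbiased estimate that uses finitely many evaluations and is bounded by
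$$\varepsilon:=(m+1)!\prod_{i=0}^m4d_{2s_i}=\exp\Big(-\sum_{s=k}^{t-k-2}\phi(2s)+o(t^2)\Big).$$

Select term $r$ with probability $2^{-r-2}$, and the last term with probability $\varepsilon$. For large $t$ these probabilities sum to less than 1. Let $\theta$ be the estimate of the selected term divided by its selection probability, or 0 if no term is selected. Then $\mathbf E[\theta]=1/Z$ and $|\theta|\le4$.

Lemma 6.1 applies with $p=P_k$, since $\sup|h|=O(1/t)$. Unless the last term is selected, the number of evaluations is at most $k+(k+m)+2=t$. Hence $q(t)\le\varepsilon$. The $O(k)$ terms missing from the sum in the exponent of $\varepsilon$ contribute $O(\phi(t)\ln t)$. ∎

## 7. INTERRUPTIBILITY AND DEADLINES

As discussed in [7], the tail matters for a noninterruptible algorithm because it controls the bias caused by an impatient user. For the two classes studied here, with an unknown deadline, that bias can be avoided at no cost in the optimal exponent. The lower bounds allow noninterruptible algorithms, and the algorithms that match them are interruptible.

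For $\mathcal E$, the first inequality in (1.3) also shows that a leading order gain at one deadline must be paid for at a later one. Let $\ell(t)=-\ln q(t)$, and suppose an algorithm has $\ell(t)\ge(1-o(1))t\phi(t)$. For each large $u$, (1.3) provides a $t\in[u,2u]$ with
$$(1-o(1))\,t\phi(t)\le\ell(t)\le(1+o(1))\,u\phi(t).$$
This forces $t/u\to1$. Then $\phi(t)/\phi(u)\to1$ by convexity and (1.1). Since $\ell$ is nondecreasing, $\ell(u)\le(1+o(1))u\phi(u)$. So an algorithm that matches (1.2) to leading order at all times cannot beat it to leading order along any sequence of times.

The results have two main limitations. First, only evaluations of $f$ are counted, and a direct implementation of **SIGNED_REJECTION** does arithmetic over all subsets of the points seen. Second, Theorem 1.2 is one-dimensional and needs $\phi(k)/k\to\infty$. The optimal exponent under an unknown deadline is not determined here for densities that are analytic only in a neighborhood of $\Omega$, or for entire densities of several variables.

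## REFERENCES

[1] J. Achddou, J. Lam, A. Carpentier, and G. Blanchard, A minimax near-optimal algorithm for adaptive rejection sampling, Proc 30th Conf Algorithmic Learning Theory, 2019; arXiv:1810.09390.

[2] H. Alt, L. Guibas, K. Mehlhorn, R. Karp, and A. Wigderson, A method for obtaining randomized algorithms with small tail probabilities, Algorithmica 16 (1996), 543–547.

[3] K. C. Chung and T. H. Yao, On lattices admitting unique Lagrange interpolations, SIAM J Numer Anal 14 (1977), 735–743.

[4] P. J. Davis, Interpolation and approximation, Dover, New York, 1975.

[5] W. R. Gilks and P. Wild, Adaptive rejection sampling for Gibbs sampling, Appl Statist 41 (1992), 337–348.

[6] D. Holzmüller and F. Bach, Convergence rates for non-log-concave sampling and log-partition estimation, J Mach Learn Res 26 (2025); arXiv:2303.03237.

[7] M. Huber, Perfect simulation with exponential tails on the running time, Random Structures Algorithms 33 (2008), 29–43.

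[8] M. S. Keane and G. L. O'Brien, A Bernoulli factory, ACM Trans Model Comput Simul 4 (1994), 213–219.

[9] M. Luby, A. Sinclair, and D. Zuckerman, Optimal speedup of Las Vegas algorithms, Inform Process Lett 47 (1993), 173–180.

[10] A.-M. Lyne, M. Girolami, Y. Atchadé, H. Strathmann, and D. Simpson, On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods, Statist Sci 30 (2015), 443–467.

[11] Ş. Nacu and Y. Peres, Fast simulation of new coins from old, Ann Appl Probab 15 (2005), 93–115.

[12] J. G. Propp and D. B. Wilson, Exact sampling with coupled Markov chains and applications to statistical mechanics, Random Structures Algorithms 9 (1996), 223–252.

[13] K. Scaman, Black-box acceleration of Las Vegas algorithms and algorithmic reverse Jensen's inequalities, arXiv:2304.11017, 2023.

[14] R. Vence-Nogueira, The dimension-free query complexity of exact Gaussian tilting, arXiv:2612.35381, 2026.
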